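# Fair Decisions Without Group Membership: How Much Sufficiency Survives Group-Blind Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A score that is calibrated within each protected group generally loses this property when it is reduced to finitely many decisions. The known exact remedies consult each individual's group. We study what is attainable without doing so.

For two groups, we determine the worst-case tradeoff between the number of decisions $k$, the excess Brier loss, and the deviation from sufficiency. With a loss budget of $\lambda/k^2$, the least deviation that a group-blind rule can always guarantee is of order
$$\frac{e^{-\Theta(\lambda)}}{k}+\frac1{k^2}.$$
The score distributions are arbitrary. Thus a logarithmic factor in loss buys a quadratic improvement over ordinary binning, and this factor is necessary. Threshold rules cannot attain the tradeoff. Without a loss budget, we identify the minimax deviation exactly for every $k$, including binary decisions. For $G$ groups, the best rate is $k^{-1-G^{-\Theta(1)}}$. Finally, a single-crossing condition characterizes when a blind rule can be *exactly* sufficient at arbitrarily small loss.

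## 1. Introduction and Related Work

Risk scores are seldom used at full resolution. A lender converts a default probability into a rating, and a court receives a decile or a recommendation to detain. The fairness of a score matters to the extent that it survives this conversion.

The three standard statistical criteria (Barocas et al., 2023) differ in this respect. Independence and separation pass from a score to any rule that reads only the score. Sufficiency does not. A decision pools several score values, different groups populate the pool differently, and the decision comes to mean something different in each group (Chouldechova, 2017).

The known exact remedies let the rule depend on group membership. Canetti et al. (2019) use group-specific rules with deferrals. Baumann et al. (2022) treat continuous scores, and Zeng et al. (2022) equalize positive predictive values. Benger and Ligett (2026), the starting point of this paper, describe all the predictive values attainable by sufficient binary classifiers based on a finite group-calibrated score and the group, and compute the best such classifier. However, the group is often unrecorded at decision time, or its use is prohibited. The algorithm of Celis et al. (2019) can search over binary rules that ignore it, but does not tell us how fair such rules can be.

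What is known about these *blind* rules is mostly negative. Canetti et al. (2019) give impossibility results for a common threshold. Kleinberg and Mullainathan (2019) show that, under a likelihood-ratio condition expressing disadvantage, simple group-agnostic rules create an incentive to use the group. Benger and Ligett (2025) show that sufficiency can be unattainable when the data do not determine the group.

The only general positive guarantee we know of comes from rounding: $k$ bins of equal width deviate from sufficiency by $O(1/k)$. This is the discretization used in multicalibration (Hébert-Johnson et al., 2018). The error is of second order for smooth distributions, as in the classical analysis of stratification (Cochran, 1968). Minimizing conditional dependence over garblings, with no limit on the outputs or the loss, also underlies the intrinsic information of Maurer and Wolf (1999).

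**Our contributions.** We determine how much sufficiency can be preserved by blind post-processing.

- For two groups and every $k$, the minimax deviation is exactly twice the worst-case $k$-means cost on the unit interval (Theorem 3.2).
- Our main result gives matching bounds on the whole tradeoff with accuracy (Theorem 4.2). In particular, making both the loss and the deviation at most $\epsilon$ takes $\Theta(\sqrt{\log(1/\epsilon)/\epsilon})$ decisions. The rounding guarantee uses $\Theta(1/\epsilon)$.
- The rate $1/k$ can be improved polynomially for every fixed number of groups, and the gain in the exponent vanishes as that number grows (Theorem 5.1).
- We characterize when exact sufficiency is available at vanishing loss (Theorem 6.2). This gives a converse to the likelihood-ratio obstruction.

## 2. Preliminaries

Let $Y\in\{0,1\}$ be the outcome and $A$ the protected attribute, which is binary until Section 5. Let $X$ be the information available at decision time, and write
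$$S:=P(Y=1\mid X),\qquad T:=P(A=1\mid X).$$

**Definition 2.1 (Sufficiency).** A variable $R$ is *sufficient* if $Y$ and $A$ are independent given $R$. An *instance* is a distribution of $(X,A,Y)$ in which $X$ is sufficient.

The main example is a group-calibrated score, for which $X=S$. We also allow $X$ to contain further features. Every distribution on $[0,1]^2$ is the law of $(S,T)$ in some instance.

**Definition 2.2 (Blind rule).** A *blind rule with $k$ levels* is a variable $R\in[k]$ that is independent of $(A,Y)$ given $X$. We write $\varphi_r:=P(R=r\mid X)$ and call $v_r:=P(Y=1\mid R=r)$ the *predictive value* of level $r$.

A blind rule may be randomized. It is designed with knowledge of the instance and applied without knowledge of $A$. Levels of probability zero are ignored.

**Definition 2.3 (Deviation and loss).** The *deviation from sufficiency* and the *loss* of $R$ are
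$$\Delta(R):=\mathbb E\,\big|P(Y=1\mid R,A)-P(Y=1\mid R)\big|,\qquad L(R):=\mathbb E(Y-v_R)^2-\mathbb E(Y-S)^2 .$$

The quantity $\Delta$ is the sufficiency gap of Liu et al. (2019), and it vanishes exactly when $R$ is sufficient. Given $R$, each of the two groups contributes $|\operatorname{Cov}(A,Y\mid R)|$ to it. Hence
$$\Delta(R)=2\,\mathbb E|\operatorname{Cov}(A,Y\mid R)|.\tag{1}$$
For a blind rule, the law of total covariance gives
$$\operatorname{Cov}(A,Y\mid R)=\mathbb E[\operatorname{Cov}(A,Y\mid X)\mid R]+\operatorname{Cov}(S,T\mid R).\tag{2}$$
In an instance the first term is zero, so
$$\Delta(R)=2\,\mathbb E|\operatorname{Cov}(S,T\mid R)|,\qquad L(R)=\mathbb E\operatorname{Var}(S\mid R).\tag{3}$$
If $X$ is not sufficient, (2) shows that the upper bounds of Sections 3–5 still hold with $\Delta(X)$ added. In this sense they do not require exact calibration.

By (3), the problem is geometric. We must write the law of $(S,T)$ as a sum of $k$ measures, each narrow in $S$ and nearly uncorrelated. Any such decomposition defines a blind rule. For a finite measure $\rho$, the symbols $\mathbb E_\rho$, $\operatorname{Var}_\rho$ and $\operatorname{Cov}_\rho$ refer to its normalization.

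If $S$ and $T$ lie in intervals of lengths $w$ and $h$, then
$$\operatorname{Var}(S)\le w^2/4,\qquad|\operatorname{Cov}(S,T)|\le wh/4.\tag{4}$$
Equal-width bins therefore have $L\le1/(4k^2)$ and $\Delta\le1/(2k)$. We study
$$\Gamma(k,\lambda):=\sup_{\text{instances}}\ \inf\big\{\Delta(R):\ R\text{ blind with }k\text{ levels},\ L(R)\le\lambda/k^2\big\},\qquad 1\le\lambda\le\infty .$$

## 3. Minimizing Deviation in the Unconstrained Setting

We first ignore the loss. If $\operatorname{Cov}(A,Y)=0$, a constant rule is sufficient. Otherwise, we name the groups so that $\operatorname{Cov}(A,Y)>0$.

Benger and Ligett (2026) obtain the star-convexity of their feasible region by mixing a classifier with an independent coin. The same operation can remove every negative conditional covariance at once.

Let $M_r$ be the $2\times2$ matrix with entries $P(R=r,A=a,Y=y)$, and let $M:=\sum_rM_r$. Then
$$\det M_r=P(R=r)^2\operatorname{Cov}(A,Y\mid R=r),\qquad\det M>0.$$
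If $\det M_r<0$, continuity gives $\beta_r>0$ with $\det(M_r+\beta_rM)=0$. Otherwise, set $\beta_r:=0$. Put $\eta:=1/(1+\sum_r\beta_r)$.

Consider the rule that follows $R$ with probability $\eta$, and otherwise draws level $r$ with probability proportional to $\beta_r$. Its matrices are $\eta(M_r+\beta_rM)$. The levels with negative covariance now have covariance zero. The other levels keep their conditional distributions and do not gain probability. By (1), we obtain the following.

**Proposition 3.1.** *Suppose $\operatorname{Cov}(A,Y)>0$. Every blind rule $R$ can be mixed with an independent lottery over its levels to give a blind rule $R'$ with*
$$\Delta(R')\le2\,\mathbb E\max\{\operatorname{Cov}(A,Y\mid R),0\}.$$

This argument does not use the sufficiency of $X$. For arbitrary features, therefore, a sufficient blind rule with $k$ levels exists if and only if some blind rule with $k$ levels exhibits a weak Simpson reversal: $\operatorname{Cov}(A,Y\mid R=r)\le0$ for every $r$.

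It remains to bound the covariances from above. As in Berkson's (1946) selection effect, this can be done by conditioning on a sum:
$$\operatorname{Cov}(S,T\mid R)=\operatorname{Var}\big(\tfrac{S+T}2\mid R\big)-\operatorname{Var}\big(\tfrac{S-T}2\mid R\big)\le\operatorname{Var}\big(\tfrac{S+T}2\mid R\big).\tag{5}$$
Define the worst-case $k$-means cost
$$D_k:=\sup_U\ \min_{c_1,\dots,c_k}\mathbb E\min_r(U-c_r)^2,$$
where $U$ ranges over $[0,1]$-valued random variables.

**Theorem 3.2.** *For every $k\ge2$, we have $\Gamma(k,\infty)=2D_k$. In particular,*
$$\frac1{6k^2}\le\Gamma(k,\infty)\le\min\Big\{\frac1{2k^2},\ \frac1{6(k-1)^2}\Big\}.$$

*Proof.* Let $R$ be an optimal $k$-means quantizer of $(S+T)/2$. Proposition 3.1 and (5) give a rule with deviation at most $2D_k$.

Conversely, take $X=S=T=U$. By (3), every blind rule has $\Delta(R)=2\,\mathbb E(U-v_R)^2$, which is at least twice the $k$-means cost of $U$.

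The numerical bounds are standard (Gray and Neuhoff, 1998). Uniform $U$ has cost $1/(12k^2)$, and equal-width bins cost at most $1/(4k^2)$. Rounding to a uniformly shifted grid of spacing $1/(k-1)$ uses at most $k$ points and has expected cost $1/(12(k-1)^2)$. ∎

For binary decisions, the guarantee is at most $1/8$, whereas thresholding at $1/2$ can have deviation arbitrarily close to $1/4$. For large $k$, the rate improves from $1/k$ to $1/k^2$. This rule may, however, discard much of the information in the score.

## 4. Minimizing Deviation with Loss Constraints

### 4.1 Extracting One Level

To retain accuracy, we build the levels one at a time. Cut the population into thin slices by score. A positive covariance within one slice can be cancelled by adding a few individuals with higher $S$ and lower $T$. The cost in variance depends on how far away these individuals are.

We sort the slices by the dyadic scale of their spread in $T$. Since $T$ is bounded, a long sequence of slices with similar spread cannot keep climbing, so one of them has suitable individuals nearby. Treating $\Lambda$ scales costs a factor of $\Lambda$ in variance and leaves only spreads below $2^{-\Lambda}$ untreated.

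**Lemma 4.1.** *Let $n$ and $\Lambda$ be positive integers. For every probability measure $\nu$ on $[0,1]^2$, there is a measure $\rho\le\nu$ of mass $1/(4n)$ with*
$$\operatorname{Var}_\rho(S)\le\frac{129\Lambda}{n^2},\qquad 2|\operatorname{Cov}_\rho(S,T)|\le\frac{2^{-\Lambda}}n+\frac{128}{n^2}.$$

The proof is in Appendix A.

### 4.2 The Optimal Tradeoff

The lemma assumes nothing about $\nu$, so it can be applied again to whatever remains. The resulting rule is optimal in the worst case, up to constants.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $1\le\lambda<\infty$,*
$$c\Big(\frac{e^{-C\lambda}}k+\frac1{k^2}\Big)\le\Gamma(k,\lambda)\le C\Big(\frac{e^{-c\lambda}}k+\frac1{k^2}\Big).$$
*The lower bound holds even when $X=S$ is uniform on $[0,1]$ and $T$ is a continuous function of $S$.*

The proof is in Appendix B. It is constructive: for a score with $N$ values, each level requires sorting $O(N+k)$ items and solving at most one quadratic equation.

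**Corollary 4.3.** *As $\epsilon\to0$, the least $k$ for which every instance has a blind $k$-level rule with $L\le\epsilon$ and $\Delta\le\epsilon$ is $\Theta(\sqrt{\log(1/\epsilon)/\epsilon})$.*

*Proof.* Apply Theorem 4.2 with $\lambda=\max\{1,\epsilon k^2\}$. The upper bound is below $\epsilon$ once $\lambda$ is a large multiple of $\log(1/\epsilon)$. Conversely, if $k\le\epsilon^{-3/4}$ suffices, then $ce^{-C\lambda}\le\epsilon^{1/4}$, so $\lambda=\Omega(\log(1/\epsilon))$. ∎

Either requirement alone takes only $\Theta(\epsilon^{-1/2})$ levels. A group-aware rule meets both with $O(\epsilon^{-1/2})$ levels, by giving each group its own bins. The extra logarithm is therefore the cost of blindness.

### 4.3 Threshold Rules

A *threshold rule* is one whose levels are intervals of scores. For these rules, additional loss reduces the deviation at best polynomially.

**Proposition 4.4.** *Let $0<\epsilon\le1/784$ and $N:=\lfloor1/(28\sqrt\epsilon)\rfloor$. There is an instance in which every $k$-level threshold rule with $L\le\epsilon$ has $\Delta\ge N/(48k^2)$.*

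*Proof.* Let $S$ be uniform and let $T$ be the fractional part of $NS$. Intervals of lengths $w_r$ have loss $\sum_rw_r^3/12$. Those longer than $1/(4N)$ therefore have total length at most $192N^2\epsilon\le1/4$. The shorter intervals that contain a jump of $T$ in their interior also have total length at most $1/4$.

The remaining intervals have total length at least $1/2$, and $T$ has slope $N$ on each. Summing over them, and using convexity, gives $\Delta\ge\frac N6\sum w_r^3\ge N/(48k^2)$. ∎

In the setting of Corollary 4.3, thresholds thus need $\Omega(\epsilon^{-3/4})$ levels. The score has no atoms, so randomizing at the thresholds does not help.

## 5. More Than Two Groups

Now let $A\in[G]$, and let $T$ be the vector with entries $P(A=a\mid X)$. Equation (3) becomes
$$\Delta(R)=\sum_r\big\|\mathbb E[\varphi_r\,(S-v_r)\,T]\big\|_1=\mathbb E\|\operatorname{Cov}(S,T\mid R)\|_1 .\tag{6}$$
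Define $\Gamma_G(k,\lambda)$ as before. The rounding bound can still be improved by a power of $k$, but that power must decay with $G$.

**Theorem 5.1.** *There are an absolute constant $C$ and constants $c_G>0$ such that, for all $G,k\ge2$ and $1\le\lambda\le\infty$,*
$$c_G\,k^{-1-C/G^{1/3}}\le\Gamma_G(k,\lambda)\le\frac Ck\,\min\{\lambda,k\}^{-1/(G-1)}.$$

The proof is in Appendix C. In particular, deviation $O(k^{-1-1/(G-1)})$ is always attainable with loss $1/k$.

## 6. Feasibility of Exact Sufficiency

The preceding bounds concern the worst instance. We now ask which instances allow $\Delta(R)=0$ with finitely many levels. A finite-valued score is itself such a rule, so we assume in this section that
$$S\text{ has no atoms},\qquad P(\xi\cdot T=0)=0\ \text{ for every nonzero }\xi\in\mathbb R^G.\tag{7}$$

**Definition 6.1 (Crossing set).** The *crossing set* $\mathcal K$ consists of all $v\in[0,1]$ for which some $\xi\ne0$ satisfies $(S-v)\,\xi\cdot T\ge0$ almost surely.

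Suppose $X=S$ has density $f_a$ in group $a$. Then $v\in\mathcal K$ means that some nontrivial linear combination of the $f_a$ is nonpositive below $v$ and nonnegative above $v$.

**Theorem 6.2.** *Assume (7).*

*(a) If $P(S\in\mathcal K)=0$, then for every $\epsilon>0$ some blind rule with finitely many levels is exactly sufficient and has $L\le\epsilon$.*

*(b) A sufficient blind rule with finitely many levels has no predictive value in $\mathcal K$.*

*(c) The converse of (a) holds if $G=2$ and $S$ has a density. It also holds, for any $G$, if $\mathcal K$ is a finite union of points and intervals.*

The proof is in Appendix D. The last condition in (c) holds, for example, for polynomial densities, by the Tarski–Seidenberg theorem.

A strictly monotone likelihood ratio between two groups gives $\mathcal K=[0,1]$, so no finite rule is sufficient. This is the mechanism identified by Kleinberg and Mullainathan (2019). Part (a) shows that single crossing is the only obstruction.

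For example, suppose the log-odds of $S$ are Gaussian in each of two groups, with different means. If the variances are equal, no blind rule with finitely many levels is sufficient. If they differ, however slightly, the same group dominates both tails and $\mathcal K=\{0,1\}$. Exact sufficiency is then available at arbitrarily small loss.

Features that carry information about the group beyond the score can also remove the obstruction.

**Corollary 6.3.** *If $(S,T_1,\dots,T_{G-1})$ has a density on $\mathbb R^G$, the conclusion of Theorem 6.2(a) holds.*

*Proof.* Condition (7) is immediate. Almost surely, $(S,T)$ is a Lebesgue density point of the set on which the density is positive. Let $(s,t)$ be such a point, and suppose $s\in\mathcal K$ with witness $\xi$. If $\xi\cdot t\neq0$, then $(S-s)\,\xi\cdot T<0$ on half of a small ball around $(s,t)$, which has positive probability. So $\xi\cdot t=0$. For each $s\in\mathcal K$, these points $t$ form a null subset of the simplex. Fubini's theorem gives $P(S\in\mathcal K)=0$. ∎

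## 7. Conclusion

Arbitrary post-processing does not preserve sufficiency, but well-chosen post-processing preserves it to second order without access to the group. For two groups, we determined the worst-case cost in accuracy of doing so. We also identified single crossing as the obstruction to preserving sufficiency exactly.

The results have limits. They assume that the population distribution is known. The constants in Theorem 4.2 are far apart, so for very small $k$ the informative statements are those of Section 3. For many groups, the best gain in the exponent is located only between $1/(G-1)$ and $O(G^{-1/3})$. We do not know whether the rate $k^{-2}$ persists for three groups.

## Impact Statement

A blind rule treats individuals with the same observed information alike. It can nevertheless use that information as a proxy for the group, and the rules constructed here are randomized and need not be monotone in the score. These properties should be weighed before any application.

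## Appendix A. Proof of Lemma 4.1

Put $w:=2/n$ and $\eta:=\max\{2^{-\Lambda},128/n\}$.

**Slices.** Choose $0=x_0\le\dots\le x_n=1$ and write $\nu$ as a sum of $n$ *slices* of mass $1/n$, with $S\in[x_{i-1},x_i]$ on slice $i$. Atoms are split as needed. The *width* of slice $i$ is $x_i-x_{i-1}$. At least $n/2$ slices have width at most $w$, and we consider only these.

Split each of them into four quarters of equal mass in increasing order of $T$, with cut points $a_i\le b_i\le c_i$. Classify the slice by which of $[a_i,b_i]$ and $[b_i,c_i]$ is shorter, and by the sign of the covariance on the corresponding quarter. Ties are broken arbitrarily. One of the four types contains at least $n/8$ slices.

The lemma is invariant under $T\mapsto1-T$ and $S\mapsto1-S$. We may therefore assume that on all slices of this type,
$$h_i:=b_i-a_i\ge c_i-b_i,$$
and the third quarter has nonnegative covariance. Let $P_i$ and $Q_i$ be the normalized third and first quarters.

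If some $h_i\le\eta$, take $\rho=P_i/(4n)$. By (4), $\operatorname{Var}_\rho(S)\le1/n^2$ and $2|\operatorname{Cov}_\rho(S,T)|\le\eta/n$, as required. Assume from now on that every $h_i>\eta$.

**Choosing a scale.** Each $h_i$ lies in $(2^j\eta,2^{j+1}\eta]$ for some $0\le j<\Lambda$. The numbers $2^{-j}/4+1/(2\Lambda)$ sum to at most one. Hence, for some $j$, the number $M$ of slices in class $j$ satisfies
$$M\ge\frac n8\Big(\frac{2^{-j}}4+\frac1{2\Lambda}\Big).$$
Put $H:=2^j\eta<1$. Then $MH\ge n\eta/32\ge4$, so $M-1\ge M/2$. It follows that
$$(M-1)H\ge2,\qquad M-1\ge\frac n{32\Lambda}.\tag{8}$$
Renumber these slices $1,\dots,M$ from left to right.

**Choosing a pair.** For $i<M$, define
$$g_i:=b_i-a_{i+1},\qquad d_i:=\mathbb E_{Q_{i+1}}S-\mathbb E_{P_i}S\ge0.$$
The $d_i$ with $i$ odd are the lengths of nonoverlapping subintervals of $[0,1]$, and the same holds for $i$ even. Thus $\sum_id_i\le2$. On the other hand, by (8),
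$$\sum_{i<M}g_i=\sum_{i<M}h_i+a_1-a_M\ge(M-1)H-1\ge\frac{(M-1)H}2.$$
Some $i$ therefore has
$$g_i>0\quad\text{and}\quad g_i\ge\frac{(M-1)H}4\,d_i.\tag{9}$$
Write $P:=P_i$, $Q:=Q_{i+1}$, $g:=g_i$, $d:=d_i$ and $\kappa:=\operatorname{Cov}_P(S,T)$. By (4), $0\le\kappa\le wH/2$.

**Cancelling the covariance.** Let $P^\theta:=(1-\theta)P+\theta Q$. Choose $x$ with $S\le x$ under $P$ and $S\ge x$ under $Q$. Choose $\theta^*\in[0,1]$ so that $S$ has mean $x$ under $P^{\theta^*}$.

Since $T\ge b_i$ under $P$ and $T<b_i$ under $Q$,
$$\operatorname{Cov}_{P^{\theta^*}}(S,T)=\mathbb E_{P^{\theta^*}}[(S-x)(T-b_i)]\le0.$$
By continuity, the covariance vanishes at some $\theta\in[0,\theta^*]$. The mean of $S$ under $P^\theta$ is $v:=\mathbb E_PS+\theta d\le x$.

Put $y:=\mathbb E_PT\ge b_i$. Under $Q$, we have $S-v\ge0$ and $T-y\le-g$. Also $\mathbb E_Q(S-v)=(1-\theta)d$. Consequently,
$$0=\mathbb E_{P^\theta}[(S-v)(T-y)]\le(1-\theta)\kappa-\theta(1-\theta)\,dg,$$
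so $\theta(1-\theta)d\le\kappa/g$. Using (8) and (9),
$$\operatorname{Var}_{P^\theta}(S)\le\frac{w^2}4+\theta(1-\theta)d^2\le\frac{w^2}4+\frac{\kappa d}g\le\frac{w^2}4+\frac{2w}{M-1}\le\frac{129\Lambda}{n^2}.$$
The measure $\rho:=P^\theta/(4n)$ satisfies $\rho\le\nu$ and has zero covariance. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Upper Bound

Assume $k\ge36$. Let $n=2^J$ be the largest power of two not exceeding $k/18$, so that $n>k/36$.

We proceed in phases $j=0,\dots,J-1$, with $n_j:=n2^{-j}$. In phase $j$, we repeat the following step $9n_j$ times: apply Lemma 4.1 with parameter $n_j$ to the normalized unassigned measure, and make the extracted part a new level. What remains after the last phase forms one more level. The number of levels is at most $18n\le k$.

Each phase multiplies the unassigned mass by
$$\Big(1-\frac1{4n_j}\Big)^{9n_j}\le e^{-9/4}<\frac18.$$
Thus phase $j$ assigns mass at most $8^{-j}$, and the last level has mass at most $n^{-3}$. By (3),
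$$L\le\sum_j8^{-j}\,\frac{129\Lambda\,4^j}{n^2}+\frac1{n^3}\le\frac{259\Lambda}{n^2},$$
$$\Delta\le\sum_j8^{-j}\Big(\frac{2^{j-\Lambda}}n+\frac{128\cdot4^j}{n^2}\Big)+\frac1{n^3}\le\frac{2^{1-\Lambda}}n+\frac{257}{n^2}.$$
Let $C_0:=259\cdot36^2$. If $\lambda\ge C_0$, take $\Lambda=\lfloor\lambda/C_0\rfloor$. If $\lambda<C_0$ or $k<36$, equal-width bins satisfy the claim once $C$ is large enough.

### B.2 Lower Bound

We construct a function with steep ramps at $\Lambda$ scales. Each ramp rises about $\Lambda$ times faster than any chord from its middle descends. This makes its covariance expensive to cancel.

Fix a positive integer $\Lambda$ with $\Lambda8^\Lambda\le k$. Put $n:=8^\Lambda\lfloor k/(\Lambda8^\Lambda)\rfloor$, so that $k/(2\Lambda)\le n\le k/\Lambda$.

**The instance.** For $1\le\ell\le\Lambda$, let $f_\ell:[0,n]\to[-4^\ell,0]$ interpolate linearly the values
$$f_\ell(i):=-4^\ell\{i/8^\ell\},\qquad i=0,\dots,n,$$
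where braces denote the fractional part. Its slope on $[i-1,i]$ is $4^\ell-2^{-\ell}$ if $8^\ell$ divides $i$, and $-2^{-\ell}$ otherwise.

For $i\in[n]$, let $\ell(i)$ be the largest $\ell\in\{0,\dots,\Lambda\}$ such that $8^\ell$ divides $i$. Lay out consecutive intervals $I_1,\dots,I_n$ of lengths $1+8^{\ell(i)}/\Lambda$, starting at zero. They fill $[0,W]$, where $n\le W\le3n$.

Let $u$ be the increasing map that sends each $I_i$ affinely onto $[i-1,i]$. It is 1-Lipschitz. Set $F:=\sum_\ell f_\ell\circ u$. Let $X=S$ be uniform on $[0,1]$, and define
$$T:=\frac23+\frac{F(WS)}{4^{\Lambda+1}}\in\Big[\frac13,\frac23\Big].$$

**Chords from a ramp.** Call $I_i$ a *ramp* if $\ell:=\ell(i)\ge\Lambda/2$. Then $8^\ell\ge\Lambda$, so its length lies between $2$ and $2\cdot8^\ell/\Lambda$. On the ramp, $F$ is affine and rises by at least $4^\ell-1$. Its slope is therefore at least $\frac38\Lambda2^{-\ell}$.

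For any $x\le x'$, bound the terms $f_j$ with $j<\ell$ by their ranges and the others by their slopes. This gives
$$F(x')-F(x)\ge-\frac{4^\ell-1}3-2^{1-\ell}(x'-x).\tag{10}$$
Suppose $v$ lies in the middle third of the ramp. Then $F$ rises by at least $(4^\ell-1)/3$ from the left endpoint to $v$, and again from $v$ to the right endpoint. Applying (10) beyond the endpoints yields
$$(x-v)\big(F(x)-F(v)\big)\ge-2^{1-\ell}(x-v)^2\qquad\text{for all }x\in[0,W].\tag{11}$$

**A pointwise inequality.** Set $t(v):=2^{\ell(i)-2}$ if $v$ lies in the middle third of a ramp $I_i$, and $t(v):=0$ otherwise. Define
$$\psi(x,v):=(x-v)^2+t(v)\,(x-v)\big(F(x)-F(v)\big).$$
By (11), $\psi(x,v)\ge(x-v)^2/2$ everywhere.

Let $E$ be the union of the middle ninths of the ramps, and let $x\in E$. If $v$ lies in the middle third of the same ramp, the slope bound gives $\psi(x,v)\ge\frac{3\Lambda}{32}(x-v)^2$. Otherwise, $|x-v|\ge2/9$. Hence
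$$\psi(x,v)\ge\min\Big\{\frac{3\Lambda}{32}(x-v)^2,\ \frac2{81}\Big\}\qquad\text{for }x\in E,\ v\in[0,W].\tag{12}$$
For each $\ell$, at least $\frac78n8^{-\ell}$ indices have $\ell(i)=\ell$. The ramps thus have total length at least $7n/16$, and $E$ has length at least $n/21$.

**Averaging.** Let $R$ be any blind rule with $k$ levels. Remove from $E$ the points within $\delta:=n/(84k)$ of some $Wv_r$. Length at least $n/42$ remains, and $WS$ falls there with probability at least $1/126$.

Since $n\le k/\Lambda$, we have $\frac{3\Lambda}{32}\delta^2\le\frac2{81}$. By (12) and the nonnegativity of $\psi$,
$$\mathbb E\,\psi(WS,Wv_R)\ge\frac1{126}\cdot\frac{3\Lambda}{32}\,\delta^2 .$$
On the other hand, $v_R=\mathbb E[S\mid R]$ and $t\le2^{\Lambda-2}$. Therefore,
$$\mathbb E\,\psi(WS,Wv_R)=W^2L(R)+4^{\Lambda+1}W\,\mathbb E\big[t(Wv_R)\operatorname{Cov}(S,T\mid R)\big]\le W^2L(R)+\frac{8^\Lambda W}2\Delta(R).$$
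Divide by $W^2$ and use $k/(2\Lambda)\le W\le3n$. For an absolute constant $c_0>0$, we obtain
$$L(R)+\frac{\Lambda8^\Lambda}k\,\Delta(R)\ge\frac{c_0\Lambda}{k^2}.\tag{13}$$

Given $\lambda$, choose $\Lambda=\lceil2\lambda/c_0\rceil$. If $\Lambda8^\Lambda\le k$, then (13) gives $\Gamma(k,\lambda)\ge c_08^{-\Lambda}/(2k)$. Otherwise, $16^{-\Lambda}/k<1/k^2$. In both cases, the uniform instance with $T=S$ gives $\Gamma(k,\lambda)\ge1/(6k^2)$. Together, these prove the lower bound. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 Upper Bound

We first prove a counterpart of Lemma 4.1. Let $1\le m\le n$ be integers and put $\eta:=110\,m^{-1/(G-1)}$. We claim that every law $\nu$ of $(S,T)$ dominates a measure $\rho$ of mass $1/(4n)$ with
$$\operatorname{Var}_\rho(S)\le\frac{16m}{n^2},\qquad\|\operatorname{Cov}_\rho(S,T)\|_1\le\frac{8\eta}n.\tag{14}$$
It suffices to find such a measure of larger mass and scale it down.

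Form $n$ slices as in Appendix A. Some block of $m$ consecutive slices has total width at most $2m/n$. At least $m/2$ of its slices have width at most $4/n$. If $\eta>2$, any one of these satisfies (14).

Suppose $\eta\le2$. By the volume bound for packings, the simplex can be partitioned into at most $(1+8/\eta)^{G-1}\le m/11$ sets of $\ell_1$-diameter at most $\eta$. Hence six of the narrow slices have their mean vectors of $T$ in one set.

Let $P$ be the narrowest of the six, normalized, and let $w$ be its width. If $w=0$, this slice satisfies (14). Otherwise, three of the other five lie on one side of it, say the right. Let $Q$ be the third of these, normalized. Let $v$ be the right endpoint of the slice $P$ plus $w$.

Then $w\le v-S\le2w$ under $P$, and $S-v\ge w$ under $Q$. The measure
$$\rho:=\frac{w}{|S-v|}\cdot\frac{P+Q}n$$
is therefore dominated by $\nu$ and has mass at least $1/(2n)$. Under $\rho$, the mean of $S$ is $v$, and
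$$\int(S-v)T\,d\rho=\frac wn(\mathbb E_QT-\mathbb E_PT),\qquad\int(S-v)^2d\rho=\frac wn(\mathbb E_QS-\mathbb E_PS).$$
This proves (14).

Now run the procedure of Appendix B.1, using (14) with parameters $n_j$ and $m_j:=\min\{m,n_j\}\ge m2^{-j}$. The same geometric sums give
$$L\le\frac{33m}{n^2},\qquad\Delta\le\frac{1761\,m^{-1/(G-1)}}n.$$
Take $m=\min\{n,\lfloor\lambda/(33\cdot36^2)\rfloor\}$. If this is zero, or if $k<36$, use equal-width bins.

### C.2 Lower Bound

Splitting a group at random leaves $\Delta$ unchanged, so $\Gamma_G\ge1/(6k^2)$. After enlarging $C$, we may therefore assume that $G$ exceeds any fixed constant. The construction below is a self-similar vertical curve in a Heisenberg group (compare Kozhevnikov, 2015), but we use no facts about that group.

**An alphabet.** Let $B=2^q$, and identify $[B]$ with the leaves of a complete binary tree. Give each internal node two coordinates. At that node, define the vectors $p_a$ and $p'_a$ as follows:

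- If $a$ lies below the left child, they equal $(1,0)$ and $(0,-1)$.
- If $a$ lies below the right child, they equal $(0,1)$ and $(1,0)$.
- Otherwise, both are zero.

All these vectors have squared norm $q$, and $\langle p_a,p'_b\rangle=\operatorname{sign}(b-a)$.

The Johnson–Lindenstrauss lemma states that any $M$ unit vectors can be mapped linearly into dimension $O(\delta^{-2}\log M)$ while changing their inner products by at most $\delta$. Apply it with $\delta=1/(4q)$ to the normalized vectors. Let $z_a\in\mathbb R^d$ be the pair of images of $p_a$ and $p'_a$, so that $d=O(q^3)$. The antisymmetric form $\omega((x,x'),(y,y')):=\frac12(\langle x,y'\rangle-\langle y,x'\rangle)$ satisfies
$$|\omega(z_a,z_b)-\operatorname{sign}(b-a)|\le\tfrac14 .$$
Choose $q=\Theta(G^{1/3})$ so that $d+2\le G$.

**Words.** Order the words $\alpha=(\alpha_0,\dots,\alpha_{m-1})\in[B]^m$ lexicographically. Define
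$$Z(\alpha):=\sum_i10^{-i}z_{\alpha_i},\qquad t(\alpha):=-\sum_{i<i'}10^{-i-i'}\omega(z_{\alpha_i},z_{\alpha_{i'}}),$$
$$\Phi(\beta,\alpha):=t(\alpha)-t(\beta)+\omega(Z(\beta),Z(\alpha)).$$
Clearly $\Phi(\beta,\beta)=0$. Suppose $\alpha$ and $\beta$ first differ at position $j$. By antisymmetry, all terms involving a position before $j$ cancel.

The leading remaining term is $100^{-j}\omega(z_{\beta_j},z_{\alpha_j})$. The other terms have total absolute value at most $100^{-j}\cdot\frac54\cdot2\big(\frac{100}{81}-1\big)<\frac58\,100^{-j}$. Thus, for $\alpha\ne\beta$,
$$\operatorname{sign}(\alpha-\beta)\,\Phi(\beta,\alpha)\ge\frac{100^{1-m}}8,\tag{15}$$
where the sign refers to the lexicographic order.

The pairs $(Z(\alpha),t(\alpha))$ lie in a bounded subset of $\mathbb R^{d+1}$ that does not depend on $m$. Map this set into the interior of the simplex by an injective affine map, and let $T(\alpha)$ be the image of the pair. Then $\Phi(\beta,\alpha)=\xi_\beta\cdot T(\alpha)$, where $\|\xi_\beta\|_\infty\le C_G$ for a constant depending only on $G$.

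**The instance.** Let $m$ be least with $N:=B^m\ge4k$. Draw a uniform word $\alpha$, let $X=S$ be its rank divided by $N$, and let $T=T(\alpha)$.

Given a blind rule, let $\beta_r$ be a word whose score is nearest to $v_r$. By (15), $(S-v_r)\,\xi_{\beta_r}\cdot T\ge0$ always.

At most $k(N/(4k)+1)\le N/2$ scores lie within $1/(8k)$ of some $v_r$, and these include the scores of all the $\beta_r$. By (6) and (15),
$$C_G\,\Delta(R)\ge\mathbb E\big[(S-v_R)\,\xi_{\beta_R}\cdot T\big]\ge\frac12\cdot\frac1{8k}\cdot\frac{100^{1-m}}8 .$$
Since $B^{m-1}<4k$, we have $100^{1-m}\ge(4k)^{-(\log_2100)/q}$. This gives the claim. ∎

## Appendix D. Proof of Theorem 6.2

A blind rule is sufficient exactly when there are numbers $v_r$ with
$$\mathbb E[\varphi_r\,(S-v_r)\,T]=0\qquad\text{for every }r.\tag{16}$$
Summing the coordinates shows that these numbers are the predictive values.

### D.1 Part (a)

Define the continuous function
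$$m(v):=\min_{\|\xi\|_2=1}\mathbb E\max\{(S-v)\,\xi\cdot T,\,0\}\le1.$$
It vanishes exactly on $\mathcal K$.

Let $v\notin\mathcal K$. The convex set $\{\mathbb E[u(X)(S-v)T]:0\le u\le1\}$ has support function at least $m(v)$ in every unit direction. It therefore contains the open ball of radius $m(v)$ about zero. For each standard basis vector $e_a$, we can thus choose functions $u^\pm_{v,a}$ of $X$ with
$$0\le u^\pm_{v,a}\le\frac2{m(v)},\qquad\mathbb E[u^\pm_{v,a}(S-v)T]=\pm e_a.$$

Fix $0<\epsilon<1$ and $v_0\notin\mathcal K$. Since $m(S)>0$ almost surely, there is $0<\tau\le1$ such that $E_0:=\{m(S)<\tau\}$ has probability at most $\epsilon\,m(v_0)/4$.

Partition $\{v:m(v)\ge\tau\}$ into finitely many Borel sets of diameter at most $\epsilon\tau/4$. For $r\ge1$, pick $v_r$ in the $r$-th set, and let $E_r$ be the event that $S$ lies in it. Put $b_r:=\mathbb E[|S-v_r|\mathbf 1_{E_r}]$ for all $r\ge0$.

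For vectors $x_r\in\mathbb R^G$ with $\|x_r\|_1\le b_r$, define
$$g_r:=\sum_a\big(\max\{x_{r,a},0\}\,u^+_{v_r,a}+\max\{-x_{r,a},0\}\,u^-_{v_r,a}\big),\qquad g:=\sum_rg_r.$$
Then $\mathbb E[g_r(S-v_r)T]=x_r$, and $0\le g\le\sum_r2b_r/m(v_r)\le\epsilon$.

Because $\|T\|_1=1$, the continuous map
$$(x_r)_r\ \longmapsto\ \big(-\mathbb E[(1-g)\mathbf 1_{E_r}(S-v_r)T]\big)_r$$
sends this product of balls into itself. By Brouwer's theorem, it has a fixed point.

At the fixed point, the functions $\varphi_r:=g_r+(1-g)\mathbf 1_{E_r}$ are nonnegative, sum to one, and satisfy (16). The loss is
$$\mathbb E(S-v_R)^2\le\mathbb E g+P(E_0)+(\epsilon/4)^2\le2\epsilon.$$
Since $\epsilon$ was arbitrary, this proves (a).

### D.2 Part (b)

Suppose $v_r\in\mathcal K$, with witness $\xi$. By (7), $(S-v_r)\,\xi\cdot T>0$ almost surely. Equation (16) then forces $\varphi_r=0$ almost surely.

### D.3 Part (c)

Assume $P(S\in\mathcal K)>0$. If $\mathcal K$ is a finite union of points and intervals, then $S$ lies in its interior with positive probability. By (b), every sufficient blind rule with finitely many levels has
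$$L\ge\mathbb E\operatorname{dist}(S,[0,1]\setminus\mathcal K)^2>0.$$

Now let $G=2$, let $S$ have a density, and write $T=P(A=1\mid X)$ again. By (7), $T$ has no atoms. Define
$$\mathcal K_\pm:=\{v\in[0,1]:\ \pm(S-v)(T-y)\ge0\text{ almost surely, for some }y\in[0,1]\}.$$
Both sets are closed and contain $0$ and $1$, and their union is $\mathcal K$. After exchanging the groups if necessary, $p:=P(S\in\mathcal K_+)>0$.

Let $J_1,J_2,\dots$ be the components of $[0,1]\setminus\mathcal K_+$. By (b), every predictive value of a sufficient rule lies in one of them.

**The mass a component can absorb.** Consider a component $J$, and let $y$ and $y'$ be witnesses for its left and right endpoints. Almost surely, $T\le y$ when $S$ is to the left of $J$, $T\in[y,y']$ when $S\in J$, and $T\ge y'$ when $S$ is to the right of $J$.

We have $P(S\in J)>0$, since otherwise $y$ would be a witness for every point of $J$. As $T$ has no atoms, $y<y'$.

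Suppose $v_r\in J$. By (16),
$$0=\mathbb E\Big[\varphi_r(S-v_r)\Big(T-\frac{y+y'}2\Big)\Big]\ge\frac{y'-y}2\Big(\mathbb E[\varphi_r|S-v_r|;\,S\notin J]-\mathbb E[\varphi_r|S-v_r|;\,S\in J]\Big).$$
Let $3J$ be the interval with the same center as $J$ and three times its length. We have $|S-v_r|\le|J|$ on $J$, and $|S-v_r|\ge|J|$ outside $3J$. Hence $P(R=r,\,S\notin3J)\le P(R=r,\,S\in J)$, and so
$$P(R=r)\le2P(R=r,\,S\in3J).\tag{17}$$

**Summing over components.** The lengths $|J_j|$ are summable and $S$ has a density. We may therefore fix $N$ with
$$P\Big(S\in\bigcup_{j>N}3J_j\Big)\le\frac p6.$$
Put $U:=J_1\cup\dots\cup J_N$. By (17), $P(v_R\notin U)\le p/3$.

The set $\mathcal K_+$ meets the closure of $U$ in finitely many points. Hence there is $\delta>0$ with
$$P\big(S\in\mathcal K_+,\ \operatorname{dist}(S,U)<\delta\big)\le\frac p3.$$
It follows that $|S-v_R|\ge\delta$ with probability at least $p/3$, so $L(R)\ge p\delta^2/3$. Neither $N$ nor $\delta$ depends on the rule, which completes the proof. ∎
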